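\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rms}{\varrho_{\rm ms}}
\newcommand{\rfb}{\rho^\ast_{\rm fb}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Proofs of the Certified Stabilizing Rate Bounds\\
for Linear Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
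\maketitle

\begin{abstract}
Jia, Ni and Wang bound the optimal mean-square stabilizing rate of a
discrete-time linear system with multiplicative noise from both sides, using
the fixed points of a regularized Riccati operator. This paper gives short
elementary proofs of their main theorem and of the accompanying existence and
gap theorems, under the same rank condition on the input matrices. First, a
fixed point is obtained by minimizing a scalar over a compact set, without
Brouwer's theorem. Second, both bounds are read off from one scalar energy
identity. The identity also shows that the upper bound becomes exact as the
regularization vanishes, and that general adapted policies have the same
optimal rate as state feedback. Third, for positive noise variance and bounded
gains, we prove that a nonvanishing gap forces a block triangular limit with
separated mean-square spectral radii along a subsequence. This is done by
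writing the fixed-point equation in an eigenbasis, and it needs no hypothesis
on eigenvalue scales or spectral projections.
\end{abstract}

\section{Introduction}

Once a noisy system is known to be stabilizable, the next question is how
quickly its second moment can be made to decay. For linear systems with
multiplicative noise, stabilizability has long been understood through Riccati
equations \citep{Wonham67,Willems76}, and its open-loop and closed-loop
versions are equivalent \citep{Ni15}. In continuous time, recent work
describes the initial states that can be stabilized \citep{Sun26} and
constructs feedback with any prescribed decay rate under a controllability
condition \citep{Lu26}.

In discrete time, the best achievable rate is studied by \citet{JNW}. They
regularize a homogeneous Riccati operator and show that the resulting map has a
positive-definite fixed point (their Theorem~3). Their main result (Theorem~5)
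says that every such fixed point gives a lower and an upper bound for the best
rate under state feedback. They then compute the gap between the bounds
(Theorem~6) and describe the limiting closed loop when the gap fails to close
(Theorem~7 and Corollary~1). These numbers refer to the version of December
2026. We know of no other proof of this group of results.

The natural background is Perron--Frobenius theory. Bounds of this type go back
to \citet{Collatz42} and \citet{Wielandt50}. For order-preserving homogeneous
maps on cones, see \citet{LN12} and \citet{AGN11}; Theorem~1.1 of the latter
shows, under general hypotheses, that the infimum of the upper bounds equals
the growth rate of the map. We borrow ideas from this theory, as indicated
below, but invoke none of its theorems and no result of \citet{JNW}.

Our approach is to write the fixed-point condition as $\Phi(P)+\eps I=UP$ and
to use this equality before making any estimate. The contributions are the
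following.

\begin{enumerate}
\item \textbf{Existence by minimization}

We minimize $U$ subject to $\Phi(P)+\eps I\preceq UP$ and $\Tr P=1$, and
equality holds at the minimum. This replaces Brouwer's theorem. The method is
that of \citet{Wielandt50}, which \citet{ST72} carried over to nonlinear
order-preserving maps.

\item \textbf{The main theorem from one identity}

One scalar recursion does the work of Lemma~1 and Propositions~3 and~4 of
\citet{JNW} in the proof of the main theorem. As in their proof, we complete a
square and follow a quadratic function along trajectories. The saving here is
that the two bounds no longer need separate arguments. Summing the recursion
also identifies the limit of the upper bound.

\item \textbf{The gap structure from an eigenbasis}

The original proof of the structural theorem takes a long appendix. It uses two
different invariant-subspace arguments, limits of rescaled matrices, and a
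Lyapunov criterion quoted from elsewhere. In an eigenbasis of $P$, the diagonal
entries of the fixed-point equation give all the zero blocks at once, and its
two corner blocks give the spectral separation. Positive noise variance and
bounded gains are still required. The other regularity hypotheses are not.
\end{enumerate}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} treats
existence, the bounds and the gap, in that order, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves the
structural theorem.

\textbf{Notations.}
We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm,
$\operatorname{spr}(M)$ for the spectral radius and $\otimes$ for the Kronecker
product. The symbols $\preceq$ and $\prec$ refer to the Loewner order on real
symmetric matrices, and $\mathbb N=\{0,1,2,\dots\}$.

\section{Problem Formulation}\label{sec:problem}

The setting is that of \citet{JNW}. The state $x_k\in\mathbb R^n$ and the input
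$u_k\in\mathbb R^m$ obey
\begin{equation}\label{system}
x_{k+1}=(A+\bar A\omega_k)x_k+(B+\bar B\omega_k)u_k,\qquad k\in\mathbb N,
\end{equation}
where the $\omega_k$ are independent $\mathcal N(0,\sigma^2)$ variables,
independent of the square-integrable initial state $x_0$. An \emph{admissible
policy} $u$ supplies, for each $x_0$, square-integrable inputs $u_k$ that are
measurable with respect to $(x_0,\omega_0,\dots,\omega_{k-1})$. It is a
\emph{feedback policy} if each $u_k$ is a fixed function of $x_k$.

\begin{definition}\label{def:rate}
The stabilizing rate $\rho(u)\in[0,\infty]$ is the infimum of those $\rho>0$
for which there is a constant $\kappa$ with
\begin{equation}\label{rate}
\E|x_k|^2\le\kappa\rho^{2k}\,\E|x_0|^2
\qquad\text{for all }x_0\text{ and all }k\in\mathbb N.
\end{equation}
Its infimum over admissible policies is $\rho^\ast$, and its infimum over
feedback policies is $\rfb$.
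\end{definition}

The following rank condition is in force throughout.

\begin{assumption}\label{ass}
If $Bv=0$ and $\sigma\bar Bv=0$, then $v=0$.
\end{assumption}

For $P\succ0$, it makes $R(P):=B^\top PB+\sigma^2\bar B^\top P\bar B$ positive
definite, so we may set
\begin{align*}
K(P)&:=R(P)^{-1}\big(B^\top PA+\sigma^2\bar B^\top P\bar A\big),\\
\Phi(P)&:=A^\top PA+\sigma^2\bar A^\top P\bar A-K(P)^\top R(P)K(P).
\end{align*}
Expanding both sides shows that, for $x\in\mathbb R^n$ and $v\in\mathbb R^m$,
\begin{equation}\label{square}
\big|P^{1/2}(Ax+Bv)\big|^2+\sigma^2\big|P^{1/2}(\bar Ax+\bar Bv)\big|^2
=x^\top\Phi(P)x+\big|R(P)^{1/2}(v+K(P)x)\big|^2 .
\end{equation}
Thus $x^\top\Phi(P)x$ is the minimum of the left-hand side over $v$. In
particular, $0\preceq\Phi(Q)\preceq\Phi(P)$ whenever $0\prec Q\preceq P$. By
its formula, $\Phi$ is continuous on positive-definite matrices, and
$\Phi(tP)=t\Phi(P)$ for $t>0$.

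\section{Regularized Fixed Points and Certified Bounds}\label{sec:main}

We begin by recalling the objects introduced by \citet{JNW}.

\begin{definition}\label{def:fix}
Let $\tau\in(0,1)$. A \emph{regularized fixed point} at $\tau$ is a matrix
$P\succ0$ such that
\[
(1-\tau)\Phi(P)+\tfrac{\tau}{n}I=\gamma P,\qquad
\gamma:=\Tr\big((1-\tau)\Phi(P)+\tfrac{\tau}{n}I\big).
\]
Its lower certificate, upper certificate and gap are
\[
L:=\lambda_{\min}\big(P^{-1/2}\Phi(P)P^{-1/2}\big)\ge0,\qquad
U:=\frac{\gamma}{1-\tau},\qquad \Delta:=U-L .
\]
\end{definition}

Dividing by $1-\tau$ and taking traces, we see that $P\succ0$ is a regularized
fixed point with upper certificate $U$ exactly when
\begin{equation}\label{fix}
\Phi(P)+\eps I=UP,\qquad \Tr P=1,
\qquad\text{where}\quad \eps:=\frac{\tau}{n(1-\tau)} .
\end{equation}

\subsection{Existence by Minimization}

\begin{theorem}\label{thm:exist}
A regularized fixed point exists at every $\tau\in(0,1)$.
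\end{theorem}

\begin{proof}
Call $(U,P)$ feasible if $P\succ0$, $\Tr P=1$ and $\Phi(P)+\eps I\preceq UP$.
The pair $(U_0,I/n)$ is feasible for large $U_0$. Feasible pairs with
$U\le U_0$ satisfy $U\ge n\eps$ and $P\succeq(\eps/U_0)I$, so they form a
compact set. Choose one with the least $U$, and put
$Q:=(\Phi(P)+\eps I)/U$ and $t:=\Tr Q$. Then $0\prec Q\preceq P$. If $Q\ne P$,
then $t<1$ and
\[
\Phi(Q/t)+\eps I\ \prec\ \frac{\Phi(Q)+\eps I}{t}
\ \preceq\ \frac{\Phi(P)+\eps I}{t}\ =\ U\,\frac Qt .
\]
So $Q/t$ is feasible with a smaller $U$, a contradiction. Hence $Q=P$, which
is~\eqref{fix}.
\end{proof}

\subsection{Certified Bounds from an Energy Identity}

The next statement contains the main theorem of \citet{JNW} together with their
formula for the gap.

\begin{theorem}\label{thm:main}
Let $P$ be any regularized fixed point at any $\tau\in(0,1)$, and let $u^P$ be
the policy $u_k=-K(P)x_k$. Then $\Delta=\eps/\lambda_{\min}(P)$ and
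\[
\sqrt L\ \le\ \rho^\ast\ \le\ \rfb\ \le\ \rho(u^P)\ \le\ \sqrt U .
\]
\end{theorem}

\begin{proof}
By~\eqref{fix}, $P^{-1/2}\Phi(P)P^{-1/2}=UI-\eps P^{-1}$, which gives the value
of $\Delta$. For an admissible policy, put $v_k:=\E[x_k^\top Px_k]$. Since
$\omega_k$ is independent of $(x_k,u_k)$, the left-hand side of~\eqref{square}
at $(x_k,u_k)$ has mean $v_{k+1}$. With~\eqref{fix}, this gives
\begin{equation}\label{energy}
v_{k+1}=Uv_k-\eps\,\E|x_k|^2+\E\big|R(P)^{1/2}(u_k+K(P)x_k)\big|^2 .
\end{equation}
Here $0\le\eps\,\E|x_k|^2\le\Delta v_k$, and the last term is nonnegative and
vanishes under $u^P$. Therefore $v_k\ge L^kv_0$ under every policy, and
$v_k\le U^kv_0$ under $u^P$. This proves the bounds, because replacing $|x|^2$
by the equivalent form $x^\top Px$ in~\eqref{rate} changes only $\kappa$.
\end{proof}

\begin{remark}
For $x_0\ne0$, the same two estimates show that the cost
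$\limsup_k k^{-1}\log\E|x_k|^2$ is at least $\log L$ under every policy and at
most $\log U$ under $u^P$. The argument also works with $\eps=0$, that is, for a
solution $P\succ0$ of $\Phi(P)=UP$. Then $L=U$, and we recover the Bellman-type
characterization in Theorem~1 of \citet{JNW}.
\end{remark}

\citet{JNW} do not decide whether $\rho^\ast=\rfb$. The equality is to be
expected from the open-loop and closed-loop equivalence of \citet{Ni15}, and it
follows directly by summing~\eqref{energy}.

\begin{corollary}\label{cor:exact}
For each $\tau$, let $U_\tau$ be the upper certificate of a regularized fixed
point at $\tau$. If some admissible policy satisfies~\eqref{rate} with constants
$\kappa$ and $\rho$, then $U_\tau\le\rho^2+\kappa\tau/(1-\tau)$. Consequently,
\[
\rho^\ast=\rfb=\lim_{\tau\downarrow0}\sqrt{U_\tau}.
\]
\end{corollary}

\begin{proof}
We may assume $U:=U_\tau>\rho^2$. Start the policy at a unit eigenvector for
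the largest eigenvalue of $P$. As $\Tr P=1$, we have $v_0\ge1/n$ and
$v_k\le\E|x_k|^2\le\kappa\rho^{2k}$, so $U^{-k}v_k\to0$. By~\eqref{energy},
\[
U^{-k}v_k-U^{-k-1}v_{k+1}\le\eps\kappa\,\rho^{2k}U^{-k-1}.
\]
Summing over $k$ gives $1/n\le\eps\kappa/(U-\rho^2)$, which is the first claim.
It follows that $\limsup_{\tau\downarrow0}\sqrt{U_\tau}\le\rho^\ast$, while
$\rho^\ast\le\rfb\le\sqrt{U_\tau}$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Structure of Nonvanishing Gaps}

Let $\tau_k\to0$, and let $P_k$ be a regularized fixed point at $\tau_k$, with
eigenvalues $\lambda_{1,k}\le\dots\le\lambda_{n,k}$. Write $\eps_k$, $U_k$ and
$\Delta_k$ for the associated quantities, and let $K_k:=K(P_k)$. Since
$\Delta_k=\eps_k/\lambda_{1,k}$, the gap closes if $P_k$ tends to a
positive-definite matrix. To describe what happens when it stays open, put
\[
\rms(F,\bar F):=\operatorname{spr}\big(F\otimes F+\sigma^2\bar F\otimes\bar F\big).
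\]

\begin{theorem}\label{thm:structure}
Suppose that $\sigma>0$, that $\{K_k\}$ is bounded, and that
$\liminf_k\Delta_k>0$. Then the following statements hold along a subsequence.
\begin{itemize}
\item[i)] The limits $K^\ast:=\lim K_k$, $\lambda_i:=\lim\lambda_{i,k}$ and
$d_i:=\lim\eps_k/\lambda_{i,k}$ exist and are finite. The integers
$r:=\#\{i:d_i>0\}$ and $\ell:=\#\{i:\lambda_i=0\}$ satisfy
$1\le r\le\ell\le n-1$, and $d_r>0$.
\item[ii)] There is an orthogonal matrix $T$ such that
\[
T^\top(A-BK^\ast)T=
\begin{pmatrix}A_c&*&*\\0&A_b&*\\0&0&A_d\end{pmatrix},\qquad
T^\top(\bar A-\bar BK^\ast)T=
\begin{pmatrix}\bar A_c&*&*\\0&\bar A_b&*\\0&0&\bar A_d\end{pmatrix},
\]
with diagonal blocks of sizes $r$, $\ell-r$ and $n-\ell$.
\item[iii)] The corner blocks are strictly separated:
\[
\rms(A_c,\bar A_c)+d_r\ \le\ \rms(A_d,\bar A_d)\ =\ \lim U_k .
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app} contains the proof. By Corollary~\ref{cor:exact}, the limit
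in iii) equals $(\rho^\ast)^2$.

\begin{remark}
This contains Theorem~7 and Corollary~1 of \citet{JNW}. Their sequences have
bounded gains and a nonvanishing gap, and are assumed in addition to have three
layers of eigenvalues. The first $r$ are of order $\tau_k$, the next $\ell-r$
vanish more slowly, and the rest stay away from zero. As $\eps_k/\tau_k\to1/n$,
these are the integers in i). They also assume that the spectral projections
for the first $r$ and the first $\ell$ eigenvalues converge. Our $T$ is a limit
of ordered eigenbases of $P_k$, so its first $r$ and first $\ell$ columns span
the same limiting subspaces as theirs.
\end{remark}

\begin{remark}
The condition $\sigma>0$ is implicit in the original structural theorem, and it
cannot be omitted. Take $\sigma=0$, $A=\diag(0,1)$, $B=(1,0)^\top$ and
$\bar B=0$. Then $P=\diag(\eps/U,\eps/(U-1))$ solves~\eqref{fix}, with $U>1$
determined by $\Tr P=1$. Here $K(P)=0$ and $\Delta=U\to1$, but $\bar A$ is
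arbitrary and need not have a real invariant line.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the existence theorem, the certified bounds and the
gap analysis of \citet{JNW} all follow from elementary operations on
$\Phi(P)+\eps I=UP$. Relaxing the equation and minimizing $U$ gives existence.
Evaluating it along a trajectory gives the bounds and the limit of the upper
one. Diagonalizing $P$ gives the structure behind a nonvanishing gap, when the
noise variance is positive and the gains are bounded. We have not treated that
structure for unbounded gains, nor the convergence of the value iteration used
to compute the fixed points.

\appendix

\section{Proof of the Structural Theorem}\label{app}

The proof adapts two known devices. Lemma~\ref{lem:ms} uses the standard
rescaling of a positive map by a positive-definite matrix; compare
\citet{EHK78}. Step~2 rests on the principle that matrices which stay bounded
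under a degenerating change of basis are triangular in the limit; compare
\citet[Section~2]{Troedsson24}. Everything needed is proved here.

\begin{lemma}\label{lem:ms}
If $Z\succ0$ and $F^\top ZF+\sigma^2\bar F^\top Z\bar F\preceq bZ$, then
$\rms(F,\bar F)\le b$. If the hypothesis holds with equality, so does the
conclusion.
\end{lemma}

\begin{proof}
Replacing $F,\bar F$ by $Z^{1/2}FZ^{-1/2},Z^{1/2}\bar FZ^{-1/2}$ preserves
$\rms$ and reduces the claim to $Z=I$. Then
$V:=\left(\begin{smallmatrix}F\\ \sigma\bar F\end{smallmatrix}\right)$ satisfies
$\|V\|^2\le b$. The transpose of $F\otimes F+\sigma^2\bar F\otimes\bar F$
represents the map $M\mapsto V^\top\diag(M,M)V$ on complex matrices. Since
$\|V^\top\diag(M,M)V\|\le b\|M\|$, its eigenvalues have modulus at most $b$. In
the equality case, $M=I$ is an eigenvector with eigenvalue $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
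Write $P_k=T_k\Lambda_kT_k^\top$, with $T_k$ orthogonal and
$\Lambda_k=\diag(\lambda_{1,k},\dots,\lambda_{n,k})$. Set
$F_k:=T_k^\top(A-BK_k)T_k$ and $\bar F_k:=T_k^\top(\bar A-\bar BK_k)T_k$.
By~\eqref{square} with $v=-K_kx$, equation~\eqref{fix} becomes
\begin{equation}\label{eigenbasis}
F_k^\top\Lambda_kF_k+\sigma^2\bar F_k^\top\Lambda_k\bar F_k+\eps_kI=U_k\Lambda_k .
\end{equation}
Its $(j,j)$ entry, divided by $\lambda_{j,k}$, reads
\begin{equation}\label{diagonal}
\sum_{i=1}^n\frac{\lambda_{i,k}}{\lambda_{j,k}}
\Big((F_k)_{ij}^2+\sigma^2(\bar F_k)_{ij}^2\Big)
+\frac{\eps_k}{\lambda_{j,k}}=U_k .
\end{equation}

\noindent\textbf{Step 1: Limits.}
The matrices $T_k,\Lambda_k,K_k$ are bounded. So is $U_k$, by the trace
of~\eqref{eigenbasis}, and hence so is every term of~\eqref{diagonal}. Pass to a
subsequence on which $T_k,\Lambda_k,K_k,U_k$ converge to
$T,\Lambda,K^\ast,U^\ast$ and each $\eps_k/\lambda_{i,k}$ converges. Then
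$F_k,\bar F_k$ converge to the left-hand sides $F,\bar F$ in ii). The $d_i$ are
nonincreasing, the $\lambda_i$ are nondecreasing with sum one,
$d_1=\lim\Delta_k>0$, and $d_i\lambda_i=\lim\eps_k=0$. This gives i).

\smallskip\noindent\textbf{Step 2: Zero blocks.}
The ratio $\lambda_{j,k}/\lambda_{i,k}$ tends to $d_i/d_j=0$ if $j\le r<i$, and
to $\lambda_j/\lambda_i=0$ if $j\le\ell<i$. In both cases, the boundedness of
the terms of~\eqref{diagonal} forces $F_{ij}=\bar F_{ij}=0$, since $\sigma>0$.
This gives ii).

\smallskip\noindent\textbf{Step 3: Corner blocks.}
Let the superscript $c$ denote the leading $r\times r$ block. In that block
of~\eqref{eigenbasis}, discard the positive semidefinite contributions of the
rows $i>r$ of $F_k$ and $\bar F_k$. What remains is
\[
(F_k^c)^\top\Lambda_k^cF_k^c+\sigma^2(\bar F_k^c)^\top\Lambda_k^c\bar F_k^c
\ \preceq\ U_k\Lambda_k^c-\eps_kI
\ \preceq\ \Big(U_k-\frac{\eps_k}{\lambda_{r,k}}\Big)\Lambda_k^c .
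\]
Lemma~\ref{lem:ms} and the continuity of the spectral radius yield
$\rms(A_c,\bar A_c)\le U^\ast-d_r$. Finally, $\Lambda=\diag(0,\Lambda_d)$ with
$\Lambda_d\succ0$ of size $n-\ell$, so the trailing block
of~\eqref{eigenbasis} converges to
\[
A_d^\top\Lambda_dA_d+\sigma^2\bar A_d^\top\Lambda_d\bar A_d=U^\ast\Lambda_d .
\]
Lemma~\ref{lem:ms} now yields $\rms(A_d,\bar A_d)=U^\ast$, which gives iii).
\end{proof}

\end{document}
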